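\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Lc}{\mathcal L}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{On the existence of strong equilibria in affine mean field games with terminal state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

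\begin{abstract}
We consider mean field games with idiosyncratic and common noise in which the dynamics are affine and independent of the population, both volatilities are fully controlled, and the terminal state must lie in a closed set $\D\subset\R^n$. Campi, Di Persio and Vardanyan \cite{CDV} constructed an equilibrium when $n=1$, $\D$ is a half-line, the running cost is zero and the terminal cost is quadratic. For zero running cost, we prove that a strong equilibrium exists for every feasible initial state, every $n$, every closed $\D$ and every continuous terminal cost satisfying quadratic growth and coercivity bounds. These bounds are automatic if $\D$ is compact. Neither convexity nor monotonicity is required. For convex $\D$ and convex differentiable costs of quadratic growth, we also allow running costs that depend on the conditional law of state and control. In that case the maximum principle is normal in the relative interior of the feasible set, and there is exactly one equilibrium under Lasry--Lions monotonicity with strong convexity, or under strong displacement monotonicity. Examples show that the first result fails if the drift is nonlinear, if a convex running cost is added, or if coercivity is dropped.
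\end{abstract}

{\small \emph{Keywords:} Mean field games, terminal constraints, common noise, strong equilibria, Lyapunov's convexity theorem, optimal investment.\smallskip

\emph{AMS Mathematics Subject Classification 2020:} 49N80, 93E20, 60H10.}

\section{Introduction}

The theory of mean field games (MFGs), which goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, replaces a symmetric game among many small players by a control problem for one player and a fixed point condition. This paper is about the existence of equilibria when the players are exposed to a common noise and each of them must bring her state into a prescribed set at the final time.

In the underlying $N$-player game, player $i$ chooses the two volatilities $q^i,z^i$ of her state
\[
dX^i_t=-f(t,X^i_t,q^i_t,z^i_t)\,dt+q^i_t\,dW^i_t+z^i_t\,dW^0_t,\qquad X^i_0=a,\quad X^i_T\in\D .
\]
Here $W^0,\dots,W^N$ are independent Brownian motions, $f$ is affine in $(x,q,z)$, and $\D\subset\R^n$ is closed. She pays a running cost $\ell$, which depends on the empirical law of states and controls, and a terminal cost $\phi$, which depends on the empirical law of the terminal states. We work with the formal limit $N\to\infty$, which has two parts.
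\begin{enumerate}
\item (Optimality) Given random measures $(\mu_t)$ and $m$ adapted to $W^0$, minimize
\[
\E\Big[\int_0^T\ell(t,X_t,q_t,z_t,\mu_t)\,dt+\phi(X_T,m)\Big]\quad\text{subject to } X_T\in\D .
\]
\item (Consistency) Given $W^0$, the optimal $(X_t,q_t,z_t)$ has law $\mu_t$ and $X_T$ has law $m$.
\end{enumerate}
We call $a$ \emph{feasible} if some control meets the constraint, and write $\Rc$ for the set of feasible states. All our equilibria are strong: they are functions of the given Brownian motions, with no relaxed controls and no additional randomness.

Deterministic MFGs with state constraints were treated by Cannarsa and Capuani \cite{CC}. The present model is due to Campi, Di Persio and Vardanyan \cite{CDV}, who allow more general dynamics. Following El Karoui, Peng and Quenez \cite{EPQ2} and Ji and Zhou \cite{JZ}, they take the terminal state as the control and describe equilibria by a forward-backward SDE (FBSDE). The multiplier $h_0$ of the cost is positive in their sufficient condition, but may vanish in their necessary condition \cite[Theorem 3.2]{CDV}. For affine dynamics and convex Lasry--Lions monotone costs they prove uniqueness, but not existence \cite[Corollary 3.9]{CDV}. Their existence theorem \cite[Theorem 3.10]{CDV} concerns an interior initial state, a linear $f$, and
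\begin{equation}\label{eq:CDV}
n=1,\quad \D=[c,\infty),\quad \ell=0,\quad \phi_x(x,m)=k_0+k_1x+k_2\bar m,\quad -k_1<k_2\le0,
\end{equation}
where $\bar m$ is the mean of $m$.

Even without constraints, strong equilibria are hard to construct under common noise, because sets of random measures are rarely compact. Carmona, Delarue and Lacker \cite{CDL} and, for controlled diffusions, Barrasso and Touzi \cite{BT} obtain weak equilibria. Strong ones are obtained under Lasry--Lions monotonicity in \cite{CDL}, and under displacement monotonicity by Ahuja \cite{Ah} and by Jackson and Tangpi \cite{JT}, who allow controlled volatilities. Huang \cite{Hu} uses a condition of the latter type for forward-backward state dynamics. Tangpi and Wang \cite{TW} dispense with monotonicity when the volatilities are constant and one conditions only on the current value of the common noise. None of these five papers has a terminal constraint.

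Our results, all for affine dynamics that do not depend on the population, are as follows.
\begin{itemize}
\item The main result is Theorem \ref{th:main}. If $\ell=0$ and $\phi$ is continuous, of quadratic growth and coercive in the sense of (T1)--(T2) below, then an equilibrium exists if and only if $a\in\Rc$. The dimension and the closed set $\D$ are arbitrary, and $\phi$ need not be convex or monotone. For compact $\D$, continuity of $\phi$ is enough.
\item Let $\D$ be convex, and let the costs be convex, differentiable and of quadratic growth. Theorem \ref{th:mono} gives existence and uniqueness for all $a\in\Rc$, with running costs, under Lasry--Lions monotonicity with strong convexity or under strong displacement monotonicity. In particular, the uniqueness hypotheses of \cite{CDV} already imply existence. Theorem \ref{th:fbsde} shows that one can take $h_0=1$ when $a$ lies in the relative interior of $\Rc$. Together these two theorems contain \cite[Theorem 3.10]{CDV}.
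\item Propositions \ref{pr:counter} and \ref{pr:appl} show that none of the three restrictions in Theorem \ref{th:main} (affine drift, zero running cost, coercivity) can simply be removed. The same holds for monotonicity in Theorem \ref{th:mono}.
\end{itemize}

The main proof starts from the martingale method of Cox and Huang \cite{CH}, which turns the dynamics into $n$ linear constraints on $X_T$. Once their multiplier $h\in\R^n$ is frozen, the game splits into static games of the kind studied by Mas-Colell \cite{MC}, one for each path of $W^0$. Their equilibrium sets need not be convex, but Lyapunov's theorem makes the averaged constraint convex, and $h$ is then found by a fixed point argument in finite dimension. No compactness of random measures is needed. We borrow this use of an atomless space from Aumann \cite{Au} and Aumann and Perles \cite{AP}, with paths of $W^0$ in place of traders. To realize the resulting mixed strategies by controls, we show that the Brownian filtration contains a uniform variable independent of the common noise and of the terminal adjoint variable. Boundary points of $\Rc$ are handled by facial reduction, an idea of Borwein and Wolkowicz \cite{BW}.

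Section 2 contains the setting and the backward formulation. Section 3 contains the three theorems and the counterexamples. Section 4 treats optimal investment. Three technical lemmas are proved in the appendix.

\section{Setting}

Fix $n,d\ge1$ and $T>0$. Let $(\Omega,\Pb)=(\Omega^0\times\Omega^1,\Pb^0\otimes\Pb^1)$ be the product of two $d$-dimensional Wiener spaces, with coordinate processes $W^0$ and $W$. Let $(\F_t)$ and $(\F^0_t)$ be the augmented filtrations of $(W^0,W)$ and of $W^0$. If $Z$ is $\F_t$-measurable, then $\Lc(Z|\F^0_t)$ at $\omega^0$ is the law of $Z(\omega^0,\cdot)$ under $\Pb^1$.

We write $L^2=L^2(\F_T;\R^n)$, with norm $\|\cdot\|$. The spaces $\mathcal H^2$ and $\mathcal S^2$ consist of the progressive processes with $\E\int_0^T|Z_t|^2dt<\infty$ and of the continuous adapted processes with $\E\sup_t|Z_t|^2<\infty$. The space $\Pc_2(S)$ carries the $2$-Wasserstein distance, and $M_2(m)^2=\int|x|^2\,m(dx)$. The relative interior of a convex set $S$ is $\ri S$, and $\Pi_S$ is the projection onto $S$. Points of $\mathsf E=\R^n\times\R^{n\times d}\times\R^{n\times d}$ are written $\vartheta=(x,q,z)$, and $q^j,z^j$ are the columns of $q,z$.

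Let $\D\subset\R^n$ be nonempty and closed, and let $a\in\R^n$. A control is a pair $(q,z)\in\mathcal H^2\times\mathcal H^2$, with state
\begin{equation}\label{eq:sde}
dX_t=-f(t,X_t,q_t,z_t)\,dt+q_t\,dW_t+z_t\,dW^0_t,\qquad X_0=a .
\end{equation}
It is \emph{admissible} if $X_T\in\D$ a.s. The following assumptions are in force unless we say otherwise.
\begin{itemize}
\item[(H1)] $f(t,x,q,z)=f_0(t)+A(t)x+\sum_{j=1}^d\big(B_j(t)q^j+B^0_j(t)z^j\big)$, with bounded, measurable, deterministic coefficients.
\item[(H2)] $\ell:[0,T]\times\mathsf E\times\Pc_2(\mathsf E)\to\R$ is Borel and continuous in $(\vartheta,\mu)$, and $\phi:\R^n\times\Pc_2(\R^n)\to\R$ is continuous. For some $K$, all $(t,\vartheta,\mu)$ and all $(x,m)\in\D\times\Pc_2(\D)$,
\[
|\ell(t,\vartheta,\mu)|\le K(1+|\vartheta|^2+M_2(\mu)^2),\qquad |\phi(x,m)|\le K(1+|x|^2+M_2(m)^2).
\]
\end{itemize}
Under the affine hypotheses (C1)--(C2) of \cite{CDV}, the volatilities are invertible affine functions of two controls $\alpha,\beta$. Taking the volatilities themselves as controls gives \eqref{eq:sde} and (H1).

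\begin{defi}\label{def:mfg}
An admissible control $(\hat q,\hat z)$ with state $\hat X$ is a \emph{MFG solution} if it minimizes
\[
\E\Big[\int_0^T\ell(t,X_t,q_t,z_t,\hat\mu_t)\,dt+\phi(X_T,\hat m)\Big]
\]
over all admissible controls, where $\hat\mu_t=\Lc(\hat X_t,\hat q_t,\hat z_t|\F^0_t)$ for a.e.\ $t$ and $\hat m=\Lc(\hat X_T|\F^0_T)$.
\end{defi}

For $\xi\in L^2$, the equation in \eqref{eq:sde} with the condition $X_T=\xi$ in place of $X_0=a$ has a unique solution $\Theta^\xi=(X^\xi,q^\xi,z^\xi)\in\mathcal S^2\times\mathcal H^2\times\mathcal H^2$, and $\xi\mapsto\Theta^\xi$ is continuous \cite[Theorem 2.1 and Proposition 2.1]{EPQ1}. By (H1) this map is affine. The usual estimate for the forward equation gives
\begin{equation}\label{eq:forward}
\|\xi-\xi'\|\le C\,\|(q^\xi,z^\xi)-(q^{\xi'},z^{\xi'})\|_{\mathcal H^2}\qquad\text{if }X_0^\xi=X_0^{\xi'} .
\end{equation}
Set
\[
L^2(\D)=\{\xi\in L^2:\xi\in\D\text{ a.s.}\},\quad L^2_a(\D)=\{\xi\in L^2(\D):X^\xi_0=a\},\quad \Rc=\{X_0^\xi:\xi\in L^2(\D)\}.
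\]
For $\xi,\eta\in L^2(\D)$ let $\mu^\eta_t=\Lc(\Theta^\eta_t|\F^0_t)$, $m^\eta=\Lc(\eta|\F^0_T)$ and
\begin{equation}\label{eq:J}
J(\xi;\eta)=\E\Big[\int_0^T\ell(t,\Theta^\xi_t,\mu^\eta_t)\,dt+\phi(\xi,m^\eta)\Big].
\end{equation}

\begin{defi}
A variable $\hat\xi\in L^2_a(\D)$ is an \emph{equilibrium} if $J(\hat\xi;\hat\xi)\le J(\xi;\hat\xi)$ for all $\xi\in L^2_a(\D)$.
\end{defi}

Finally, let $\Gamma$ be the solution, with values in $\G=\R^{n\times n}$, of
\begin{equation}\label{eq:Gamma}
d\Gamma_t=A(t)^\top\Gamma_t\,dt+\sum_{j=1}^d\big(B_j(t)^\top\Gamma_t\,dW^j_t+B^0_j(t)^\top\Gamma_t\,dW^{0,j}_t\big),\qquad\Gamma_0=I,
\end{equation}
where $W^j$ and $W^{0,j}$ now denote the components of $W$ and $W^0$. Almost surely $\Gamma_t$ is invertible for all $t$, and $\sup_t|\Gamma_t|$ has moments of all orders. Part (i) of the next statement is the affine case of \cite[Proposition 2.4]{CDV}.

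\begin{prop}\label{pr:back}
\begin{itemize}
\item[(i)] The map $\xi\mapsto(q^\xi,z^\xi)$ is a bijection from equilibria to MFG solutions.
\item[(ii)] $X_0^\xi=a_0+\E[\Gamma_T^\top\xi]$, where $a_0=\E\int_0^T\Gamma_t^\top f_0(t)\,dt$.
\item[(iii)] The set $\Rc$ is convex.
\end{itemize}
\end{prop}

\begin{proof}
By uniqueness for the forward and the backward equation, $\xi\mapsto(q^\xi,z^\xi)$ is a bijection from $L^2_a(\D)$ to the admissible controls. It preserves costs, which gives (i). By It\^o's formula, $\Gamma_t^\top X^\xi_t+\int_0^t\Gamma_s^\top f_0(s)\,ds$ is a local martingale. Its supremum is integrable, which gives (ii).

For (iii), let $\xi,\xi'\in L^2(\D)$ and $p\in[0,1]$. By Lyapunov's theorem, an atomless $\R^n$-valued measure has convex range. So there is an event $\Lambda$ with $\E[\mathbf 1_\Lambda\Gamma_T^\top(\xi-\xi')]=p\,\E[\Gamma_T^\top(\xi-\xi')]$. The variable $\xi\mathbf 1_\Lambda+\xi'\mathbf 1_{\Lambda^c}\in L^2(\D)$ has initial value $pX_0^\xi+(1-p)X_0^{\xi'}$.
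\end{proof}

\section{Existence of equilibria}

\subsection{FBSDE characterization with a normal multiplier}

In this subsection and the next we add a convexity assumption.
\begin{itemize}
\item[(H3)] $\D$ is convex. The functions $\ell$ and $\phi$ are convex and differentiable in $\vartheta$ and in $x$, respectively, with $|\ell_\vartheta|\le K(1+|\vartheta|+M_2(\mu))$ and $|\phi_x|\le K(1+|x|+M_2(m))$.
\end{itemize}
Pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of the gradients \cite[Theorem 25.7]{Ro}. Hence $\ell_\vartheta(t,\cdot,\cdot)$ and $\phi_x$ are jointly continuous.

With $H(t,\vartheta,\mu,y)=y\cdot f(t,\vartheta)+\ell(t,\vartheta,\mu)$, consider the system
\begin{equation}\label{eq:fbsde}
\begin{cases}
dX_t=-f(t,\Theta_t)\,dt+q_t\,dW_t+z_t\,dW^0_t,\qquad X_0=a,\quad X_T=\xi\in L^2(\D),\\
dY_t=H_x\,dt+H_q\,dW_t+H_z\,dW^0_t,\qquad Y_0=h\in\R^n,\\
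\big(Y_T+\phi_x(\xi,m^\xi)\big)\cdot(x-\xi)\ge0\quad\text{for all }x\in\D,\text{ a.s.}
\end{cases}
\end{equation}
Here $\Theta=(X,q,z)=\Theta^\xi$, and the derivatives of $H$ are evaluated at $(t,\Theta_t,\mu^\xi_t,Y_t)$. A solution is determined by the pair $(\xi,h)$. This is the system of \cite[Theorem 3.2]{CDV} with $h_0=1$.

\begin{theo}\label{th:fbsde}
Assume \emph{(H1)--(H3)}. If $(\hat\xi,h)$ solves \eqref{eq:fbsde}, then $\hat\xi$ is an equilibrium. Conversely, if $a\in\ri\Rc$ and $\hat\xi$ is an equilibrium, then $(\hat\xi,h)$ solves \eqref{eq:fbsde} for some $h$. This $h$ is unique if $\Pb(\hat\xi\in\operatorname{int}\D)>0$.
\end{theo}

\begin{proof}
For $\eta\in L^2(\D)$ let $\mathcal A\eta\in L^2$ represent the continuous linear form
\begin{equation}\label{eq:A}
\langle\mathcal A\eta,\xi-\xi'\rangle=\E\Big[\int_0^T\ell_\vartheta(t,\Theta^\eta_t,\mu^\eta_t)\cdot(\Theta^\xi_t-\Theta^{\xi'}_t)\,dt+\phi_x(\eta,m^\eta)\cdot(\xi-\xi')\Big].
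\end{equation}
The function $J(\cdot;\hat\xi)$ is convex on the convex set $L^2_a(\D)$, and its directional derivatives at $\hat\xi$ are given by $\mathcal A\hat\xi$. So $\hat\xi\in L^2_a(\D)$ is an equilibrium if and only if
\begin{equation}\label{eq:VI}
\langle\mathcal A\hat\xi,\xi-\hat\xi\rangle\ge0\qquad\text{for all }\xi\in L^2_a(\D).
\end{equation}
Let $Y\in\mathcal S^2$ solve the second line of \eqref{eq:fbsde} for the pair $(\hat\xi,h)$. In It\^o's formula for $Y\cdot(X^\xi-X^{\hat\xi})$ the terms containing $A,B_j,B_j^0$ cancel, and we obtain
\begin{equation}\label{eq:dual}
\E\big[(Y_T+\phi_x(\hat\xi,m^{\hat\xi}))\cdot(\xi-\hat\xi)\big]=\langle\mathcal A\hat\xi,\xi-\hat\xi\rangle+h\cdot(X_0^\xi-a),\qquad\xi\in L^2 .
\end{equation}
Thus \eqref{eq:fbsde} implies \eqref{eq:VI}.

For the converse we use the classical perturbation argument of convex duality. Assume \eqref{eq:VI} and put $v(a')=\inf\{\langle\mathcal A\hat\xi,\xi-\hat\xi\rangle:\xi\in L^2_{a'}(\D)\}$. This function is convex, its effective domain is $\Rc$, and $v(a)=0$. A convex function that is finite at a relative interior point of its domain has a subgradient there \cite[Theorems 7.2 and 23.4]{Ro}. Let $-h$ be a subgradient at $a$. Then the right-hand side of \eqref{eq:dual} is nonnegative for every $\xi\in L^2(\D)$. Taking $\xi=x\mathbf 1_\Lambda+\hat\xi\mathbf 1_{\Lambda^c}$, with $\Lambda\in\F_T$ and $x$ in a countable dense subset of $\D$, gives the last line of \eqref{eq:fbsde}.

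If $h'$ is another multiplier, then $Y_T-Y'_T=\Gamma_T(h-h')$ vanishes on $\{\hat\xi\in\operatorname{int}\D\}$. Since $\Gamma_T$ is invertible, the last claim follows.
\end{proof}

\subsection{Existence and uniqueness in the monotone case}

Let $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2>0$. We consider two alternative conditions.
\begin{itemize}
\item[(M1)] The functions $\ell-\lambda_1|(q,z)|^2$ and $\phi-\lambda_2|x|^2$ are convex in $\vartheta$ and in $x$, respectively, and for all $t,\mu,\mu',m,m'$,
\[
\int\big(\ell(t,\cdot,\mu)-\ell(t,\cdot,\mu')\big)\,d(\mu-\mu')\ge0,\qquad\int\big(\phi(\cdot,m)-\phi(\cdot,m')\big)\,d(m-m')\ge0 .
\]
\item[(M2)] For all $t$ and all square integrable random variables $\Theta=(X,q,z)$, $\Theta'=(X',q',z')$,
\begin{align*}
\E\big[(\ell_\vartheta(t,\Theta,\Lc(\Theta))-\ell_\vartheta(t,\Theta',\Lc(\Theta')))\cdot(\Theta-\Theta')\big]&\ge\lambda_1\E|(q,z)-(q',z')|^2,\\
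\E\big[(\phi_x(X,\Lc(X))-\phi_x(X',\Lc(X')))\cdot(X-X')\big]&\ge\lambda_2\E|X-X'|^2 .
\end{align*}
\end{itemize}

\begin{theo}\label{th:mono}
Assume \emph{(H1)--(H3)} and one of \emph{(M1)}, \emph{(M2)}. For every $a\in\Rc$ there is exactly one equilibrium.
\end{theo}

\begin{proof}
The set $L^2_a(\D)$ is nonempty, closed and convex.

\emph{Case (M1).} We apply the device of Minty \cite{Mi} to mixtures of strategies. For a finitely supported probability measure $\nu=\sum_ip_i\delta_{\xi_i}$ on $L^2_a(\D)$, define $J(\xi;\nu)$ by \eqref{eq:J} with the measures $\sum_ip_i\mu_t^{\xi_i}$ and $\sum_ip_im^{\xi_i}$. Put $J(\nu';\nu)=\int J(\xi;\nu)\,\nu'(d\xi)$. Conditioning on $W^0$ and using (M1), we get
\begin{equation}\label{eq:LL}
J(\nu;\nu)-J(\nu';\nu)\ge J(\nu;\nu')-J(\nu';\nu').
\end{equation}
By (H2), (M1) and \eqref{eq:forward}, $J(\cdot;\nu)$ is continuous and strongly convex on $L^2_a(\D)$. Hence
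\[
\mathcal C_\nu=\{\xi\in L^2_a(\D):J(\xi;\nu)\le J(\nu;\nu)\}
\]
is closed, convex and bounded, and so weakly compact.

We claim that finitely many of these sets always have a common point. Let $\Sigma$ be the simplex of probability measures on a finite set $\{\xi_1,\dots,\xi_k\}\subset L^2_a(\D)$. The map $\nu\mapsto(J(\xi_i;\nu))_i$ is continuous on $\Sigma$ by dominated convergence. Brouwer's theorem, applied to $\nu\mapsto\Pi_\Sigma(\nu-(J(\xi_i;\nu))_i)$, gives $\nu_*\in\Sigma$ with $J(\nu_*;\nu_*)\le J(\nu;\nu_*)$ for all $\nu\in\Sigma$. Let $\xi_*\in L^2_a(\D)$ be the barycenter of $\nu_*$. By convexity and \eqref{eq:LL},
\[
J(\xi_*;\nu)\le J(\nu_*;\nu)\le J(\nu;\nu)\qquad\text{for all }\nu\in\Sigma .
\]
This proves the claim, so some $\hat\xi$ belongs to every $\mathcal C_\nu$.

Given $\xi\in L^2_a(\D)$, take $\nu_\varepsilon=(1-\varepsilon)\delta_{\hat\xi}+\varepsilon\delta_\xi$ with $\varepsilon\in(0,1)$. The relation $\hat\xi\in\mathcal C_{\nu_\varepsilon}$ reads $J(\hat\xi;\nu_\varepsilon)\le J(\xi;\nu_\varepsilon)$. Letting $\varepsilon\to0$ shows that $\hat\xi$ is an equilibrium. If $\xi\ne\xi'$ were two equilibria, then for $\nu=\delta_\xi$ and $\nu'=\delta_{\xi'}$ strict convexity would make the left-hand side of \eqref{eq:LL} negative and the right-hand side positive.

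\emph{Case (M2).} Apply (M2) on $(\Omega^1,\Pb^1)$ for fixed $(t,\omega^0)$, integrate, and use \eqref{eq:forward}. For some $\lambda>0$ this gives
\[
\langle\mathcal A\xi-\mathcal A\xi',\xi-\xi'\rangle\ge\lambda\|\xi-\xi'\|^2,\qquad\xi,\xi'\in L^2_a(\D).
\]
By dominated convergence in \eqref{eq:A}, $\mathcal A$ is weakly continuous on finite-dimensional subsets of $L^2_a(\D)$. The variational inequality of a monotone coercive operator with this property has a solution on any nonempty closed convex set \cite[Chapter III, Corollary 1.8]{KS}. So \eqref{eq:VI} has a solution, which is unique by strong monotonicity.
\end{proof}

\begin{rem}
The standing assumptions of \cite{CDV} and their conditions (C1)--(C5) imply (H1)--(H3) and (M1). So ``at most one'' in \cite[Corollary 3.9]{CDV} becomes ``exactly one'' whenever $a$ is feasible.

In case \eqref{eq:CDV} we may take $\phi=k_0x+\frac{k_1}2x^2+k_2x\bar m$. Then (M2) holds with $\lambda_1=0$ and $\lambda_2=\min(k_1,k_1+k_2)$, and the restriction $k_2\le0$ is not needed as long as $\lambda_2>0$. Here $\Rc=[c\,\E\Gamma_T,\infty)$, and $\Pb(\hat\xi>c)>0$ if $a>c\,\E\Gamma_T$. Theorems \ref{th:fbsde} and \ref{th:mono} then give a unique solution of \eqref{eq:fbsde}, which is \cite[Theorem 3.10]{CDV}.
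\end{rem}

\subsection{Existence without convexity or monotonicity for terminal costs}

We now drop (H3) and take $\ell=0$. We assume that there is $\lambda>0$ such that, after increasing $K$, the following conditions hold for all $x,x'\in\D$ and $m\in\Pc_2(\D)$.
\begin{itemize}
\item[(T1)] $\phi(x,m)\ge\lambda|x|^2-K(1+M_2(m)^2)$.
\item[(T2)] One of the following holds (the same one for all $x,x',m$):
\begin{itemize}
\item[(a)] $\int\phi(y,m)\,m(dy)-\phi(x',m)\ge\lambda M_2(m)^2-K(1+|x'|^2)$;
\item[(b)] $\D$ is convex, $\phi$ is differentiable in $x$, $|\phi_x(x,m)|\le K(1+|x|+M_2(m))$, and $\int\phi_x(y,m)\cdot y\,m(dy)\ge\lambda M_2(m)^2-K$.
\end{itemize}
\end{itemize}
If $\D$ is compact, every continuous $\phi$ satisfies (H2), (T1) and (T2a). For any closed $\D$, so does $\phi(x,m)=|x|^2+\psi(x,m)$ with $\psi$ continuous and $|\psi|\le C(1+|x|+M_2(m))$. Case \eqref{eq:CDV} satisfies (T1) and (T2b).

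\begin{theo}\label{th:main}
Assume \emph{(H1)}, \emph{(H2)}, \emph{(T1)}, \emph{(T2)} and $\ell=0$. Then an equilibrium exists if and only if $a\in\Rc$. If $a\in\ri\Rc$, there are an equilibrium $\hat\xi$ and $h\in\R^n$ such that
\begin{equation}\label{eq:pointwise}
\hat\xi\in\argmin_{x\in\D}\big\{\phi(x,m^{\hat\xi})+\Gamma_Th\cdot x\big\}\quad\text{a.s.}
\end{equation}
If moreover $\D$ is convex and $\phi$ is differentiable in $x$, then $(\hat\xi,h)$ solves \eqref{eq:fbsde}, with $Y=\Gamma h$.
\end{theo}

The proof uses four lemmas. The first two are proved in the appendix. Lemma \ref{le:closed} is a known property of stable convergence \cite{JM}.

\begin{lemma}\label{le:U}
There is an $\F_T$-measurable variable $U$ that is uniform on $[0,1]$ and independent of $(W^0,\Gamma_T)$.
\end{lemma}

\begin{lemma}\label{le:closed}
Let $\mathsf Z$ be a Polish space and let $\mathcal S\subset\G\times\mathsf Z$ be a Borel set with closed sections $\mathcal S_g\subset\mathsf Z$. Let $P_k\to P$ weakly, where the probability measures $P_k$ have the same first marginal and $P_k(\mathcal S)=1$. Then $P(\mathcal S)=1$.
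\end{lemma}

Call \emph{target} a Borel measurable multifunction $F$ from $\G$ to the nonempty closed subsets of $\D$, with convex values if $\D$ is convex. We use three standard facts \cite[Theorem 14.5, Proposition 14.11, Theorem 14.37]{RW}. First, there are Borel maps $\zeta_j$ such that $\{\zeta_j(g):j\ge1\}$ is a dense subset of $F(g)$. Second, intersecting $F$ with closed balls of Borel radius preserves measurability. Third, the minimizers over $F(g)$ of a continuous function of $(g,x)$ form a measurable multifunction with Borel domain. Put
\[
L^2(F)=\{\xi\in L^2:\xi\in F(\Gamma_T)\text{ a.s.}\},\qquad\Rc_F=\{X_0^\xi:\xi\in L^2(F)\}.
\]
The proof of Proposition \ref{pr:back}(iii) shows that $\Rc_F$ is convex.

\begin{lemma}\label{le:face}
For every $a\in\Rc$ there is a target $F$ with $L^2_a(\D)\subset L^2(F)$ and $a\in\ri\Rc_F$.
\end{lemma}

\begin{proof}
The constant target $\D$ satisfies the inclusion. Among all targets that do, choose $F$ with $\dim\Rc_F$ minimal, and suppose that $a\notin\ri\Rc_F$. Since $a\in\Rc_F$, there is $e\in\R^n$ such that $a'\mapsto e\cdot a'$ is nonconstant on $\Rc_F$ and minimal at $a$. Let $F'(g)$ be the set of minimizers of $x\mapsto ge\cdot x$ over $F(g)$ if there are any, and $F'(g)=F(g)$ otherwise. This is a target.

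Let $\xi\in L^2_a(\D)$. Suppose that for some $j$ and $k$ the event
\[
\{\Gamma_Te\cdot\zeta_j(\Gamma_T)<\Gamma_Te\cdot\xi,\ |\zeta_j(\Gamma_T)|\le k\}
\]
has positive probability. Replacing $\xi$ by $\zeta_j(\Gamma_T)$ on it gives, by Proposition \ref{pr:back}(ii), a point $a'\in\Rc_F$ with $e\cdot a'<e\cdot a$, which is impossible. Hence $\xi$ a.s.\ minimizes $\Gamma_Te\cdot x$ over $F(\Gamma_T)$. It follows that $L^2_a(\D)\subset L^2(F')$ and that $e\cdot a'=e\cdot a$ on $\Rc_{F'}\subset\Rc_F$. So $\dim\Rc_{F'}<\dim\Rc_F$, a contradiction.
\end{proof}

We turn to the static games. Fix a target $F$ and a Borel selection $\zeta(g)\in F(g)$ of minimal norm, and put $w(g)=1+|g|+|\zeta(g)|$. For $m\in\Pc_2(\D)$ and $h\in\R^n$ let
\[
S_F(g,m,h)=\argmin_{x\in F(g)}\{\phi(x,m)+gh\cdot x\}.
\]
By (T1) this set is nonempty. The set $\mathcal S_F=\{(g,x,m,h):x\in S_F(g,m,h)\}$ is Borel, because it is enough to compare $x$ with the points $\zeta_j(g)$. Its sections at fixed $g$ are closed, because $\phi$ is continuous.

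Let $\rho$ be a probability measure on $\G$ with $|w|_\rho:=(\int w^2d\rho)^{1/2}<\infty$. For $\pi\in\Pc_2(\G\times\D)$ write $m_\pi$ for the second marginal. Let $\Nc_F(\rho,h)$ be the set of those $\pi$ that have first marginal $\rho$ and satisfy $x\in S_F(g,m_\pi,h)$ for $\pi$-a.e.\ $(g,x)$. Below, the constants $C_i$ depend only on $\lambda$ and $K$.

\begin{lemma}\label{le:static}
\begin{itemize}
\item[(i)] Let $(G,\xi)$ have law $\pi\in\Nc_F(\rho,h)$ on some probability space, and let $\xi'\in F(G)$ be square integrable. Then
\begin{equation}\label{eq:key}
\E[Gh\cdot(\xi-\xi')]\le C_0(1+\E|\xi'|^2)-\tfrac\lambda2M_2(m_\pi)^2,
\end{equation}
and
\begin{equation}\label{eq:moment}
M_2(m_\pi)\le C_1(1+|h|)\,|w|_\rho .
\end{equation}
\item[(ii)] The set $\Nc_F(\rho,h)$ is nonempty.
\item[(iii)] If $h_k\to h$ and $\pi_k\in\Nc_F(\rho,h_k)$, then a subsequence of $(\pi_k)$ converges in $\Pc_2(\G\times\D)$ to an element of $\Nc_F(\rho,h)$.
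\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $m=m_\pi$. By minimality, $Gh\cdot(\xi-\xi')\le\phi(\xi',m)-\phi(\xi,m)$. Under (T2a), taking expectations gives \eqref{eq:key}. Under (T2b) the set $F(G)$ is convex, so the first-order condition gives $Gh\cdot(\xi-\xi')\le\phi_x(\xi,m)\cdot(\xi'-\xi)$. The expectation of the right-hand side is at most
\[
K(1+2M_2(m))(\E|\xi'|^2)^{1/2}+K-\lambda M_2(m)^2,
\]
and Young's inequality gives \eqref{eq:key}. With $\xi'=\zeta(G)$, \eqref{eq:key} yields
\[
\tfrac\lambda2M_2(m)^2\le C_0(1+|w|_\rho^2)+|h|\,|w|_\rho\,(M_2(m)+|w|_\rho).
\]
Since $|w|_\rho\ge1$, this implies \eqref{eq:moment}.

(ii) Let $x\in S_F(g,m,h)$. Comparing $x$ with $\zeta(g)$ and using (T1) and (H2), we get
\[
\lambda|x|^2\le2K(1+M_2(m)^2)+K|\zeta(g)|^2+|g|\,|h|\,(|x|+|\zeta(g)|).
\]
So there is $C_2\ge1$ such that, whenever $m$ satisfies the bound \eqref{eq:moment},
\begin{equation}\label{eq:radius}
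|x|\le R(g):=C_2(1+|h|)(w(g)+|w|_\rho)\qquad\text{for all }x\in S_F(g,m,h).
\end{equation}
Let $\tilde F(g)=\{x\in F(g):|x|\le R(g)\}$. This is a target with the same $\zeta$ and $w$. Let $\mathcal K$ be the convex set of probability measures on $\G\times\D$ that have first marginal $\rho$ and are carried by the graph of $\tilde F$. On that graph $|g|+|x|\le w(g)+R(g)$, and the right-hand side lies in $L^2(\rho)$. Hence $\mathcal K$ is tight and has uniformly integrable second moments. It is weakly closed by Lemma \ref{le:closed}. So $\mathcal K$ is compact, and on $\mathcal K$ weak convergence is the same as convergence in $\Pc_2$.

To $\pi\in\mathcal K$ associate the set of $\pi'\in\mathcal K$ such that $x\in S_{\tilde F}(g,m_\pi,h)$ holds $\pi'$-a.e. This set is convex, and it is nonempty by measurable selection. The correspondence has closed graph: apply Lemma \ref{le:closed} to $\mathcal S_{\tilde F}$ and the measures $\pi'_k\otimes\delta_{(m_{\pi_k},h)}$. The Kakutani--Fan--Glicksberg theorem gives a fixed point $\pi\in\Nc_{\tilde F}(\rho,h)$. By (i) for $\tilde F$, the measure $m_\pi$ satisfies \eqref{eq:moment}. By \eqref{eq:radius}, the nonempty set $S_F(g,m_\pi,h)$ then lies in $\tilde F(g)$, so it equals $S_{\tilde F}(g,m_\pi,h)$. Hence $\pi\in\Nc_F(\rho,h)$.

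(iii) By \eqref{eq:moment} and \eqref{eq:radius}, all $\pi_k$ lie in the compact set $\mathcal K$ built with $\sup_k|h_k|$ in place of $|h|$. Take a convergent subsequence, and apply Lemma \ref{le:closed} to $\mathcal S_F$ and $\pi_k\otimes\delta_{(m_{\pi_k},h_k)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
If $a\notin\Rc$, then $L^2_a(\D)$ is empty. Let $a\in\Rc$ and take $F$ from Lemma \ref{le:face}. If $a\in\ri\Rc$, take $F\equiv\D$. Since $|\zeta(\Gamma_T)|\le|\xi|$ for any $\xi\in L^2_a(\D)$, we have $\E[w(\Gamma_T)^2]<\infty$. Let $\rho=\rho(\omega^0)$ be a Borel version of $\Lc(\Gamma_T|\F^0_T)$. Then $|w|_\rho^2$ is $\Pb^0$-integrable, and we discard the null set on which it is infinite.

\emph{Step 1: averaging over the common noise.} The map $\beta(\pi)=\int g^\top x\,\pi(dg,dx)$ is continuous on $\Pc_2(\G\times\D)$. By \eqref{eq:moment},
\begin{equation}\label{eq:dom}
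|\beta(\pi)|\le C_1(1+|h|)\,|w|_\rho^2\qquad\text{for }\pi\in\Nc_F(\rho,h).
\end{equation}
Let $\mathfrak S(h)$ be the set of Borel maps $\pi:\Omega^0\to\Pc_2(\G\times\D)$ with $\pi\in\Nc_F(\rho,h)$ a.s., and put
\[
\Phi(h)=\{a_0+\E[\beta(\pi)]:\pi\in\mathfrak S(h)\}\subset\R^n .
\]
By \eqref{eq:dom}, $\Phi$ is bounded on bounded sets. We show that it has nonempty convex values and closed graph.

The set $\{(\omega^0,\pi):\pi\in\Nc_F(\rho(\omega^0),h)\}$ is Borel, since $\pi\mapsto(\pi\otimes\delta_{(m_\pi,h)})(\mathcal S_F)$ is Borel. Its sections are nonempty by Lemma \ref{le:static}(ii). The von Neumann selection theorem, followed by a modification on a null set, shows that $\mathfrak S(h)\ne\emptyset$.

Two elements of $\mathfrak S(h)$ can be pasted along any Borel subset of $\Omega^0$, and $\Pb^0$ is atomless. So $\Phi(h)$ is convex by Lyapunov's theorem, as in Proposition \ref{pr:back}(iii).

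For the closed graph we use Fatou's lemma in several dimensions \cite{Ar}: if $V_k$ are uniformly integrable $\R^n$-valued variables and $\E V_k\to v$, then there is an integrable $V$ with $\E V=v$ that is a.s.\ a cluster point of $(V_k)$. Let $h_k\to h$, $\pi_k\in\mathfrak S(h_k)$ and $a_0+\E[\beta(\pi_k)]\to a'$. By \eqref{eq:dom}, this result applies on $\Omega^0$ to $V_k=\beta(\pi_k)$. By Lemma \ref{le:static}(iii), for a.e.\ $\omega^0$ there is $\pi\in\Nc_F(\rho(\omega^0),h)$ with $\beta(\pi)=V(\omega^0)$. Selecting such a $\pi$ measurably as above, we get $a'\in\Phi(h)$.

\emph{Step 2: from random laws to terminal states.} Let $\pi\in\mathfrak S(h)$. Under the measure $\Pb^0(d\omega^0)\,\pi(\omega^0)(dg,dx)$, the pair $(\omega^0,g)$ has the law of $(W^0,\Gamma_T)$. Take $U$ from Lemma \ref{le:U}. By the transfer theorem \cite[Theorem 6.10]{Ka}, there is a Borel function $\xi$ of $(W^0,\Gamma_T,U)$ such that $(W^0,\Gamma_T,\xi)$ has this measure as its law. Thus $\Lc(\Gamma_T,\xi|\F^0_T)=\pi$, and in particular $m^\xi=m_\pi$. With \eqref{eq:moment} we get
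\begin{equation}\label{eq:realize}
\xi\in L^2(F),\qquad\xi\in S_F(\Gamma_T,m^\xi,h)\text{ a.s.},\qquad X_0^\xi=a_0+\E[\beta(\pi)] .
\end{equation}
In particular $\Phi(h)\subset\Rc_F$.

\emph{Step 3: the multiplier.} Let $a+L$ be the affine hull of $\Rc_F$. We look for $h\in L$ with $a\in\Phi(h)$. If $L=\{0\}$, then $h=0$ works. Otherwise let $(e_i)$ be an orthonormal basis of $L$. Since $a\in\ri\Rc_F$, there are $\delta>0$ and $\xi_i^\pm\in L^2(F)$ with initial values $a\pm\delta e_i$.

Let $h\in L$ and $a'\in\Phi(h)$, and write $a'=X_0^\xi$ with $\xi$ as in \eqref{eq:realize}. Apply \eqref{eq:key} on $(\Omega^1,\Pb^1)$ to $(\Gamma_T,\xi,\xi_i^\pm)(\omega^0,\cdot)$ and integrate in $\omega^0$. By Proposition \ref{pr:back}(ii),
\[
h\cdot(a'-a\mp\delta e_i)=\E[\Gamma_Th\cdot(\xi-\xi_i^\pm)]\le C_*:=C_0\big(1+\max_{j,\pm}\|\xi_j^\pm\|^2\big).
\]
Choosing the best index and sign, we find $h\cdot(a'-a)\le C_*-\delta|h|/\sqrt n$. So there is $r>0$ such that
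\begin{equation}\label{eq:inward}
h\cdot(a'-a)<0\qquad\text{for }h\in L,\ |h|=r,\ a'\in\Phi(h).
\end{equation}
Let $\mathbb B=\{h\in L:|h|\le r\}$, and let $Q\subset a+L$ be a compact convex set containing $\Phi(\mathbb B)$. By Step 1 and Kakutani's theorem, the correspondence
\[
(h,a')\mapsto\{\Pi_{\mathbb B}(h+a'-a)\}\times\Phi(h)
\]
has a fixed point $(h,a')\in\mathbb B\times Q$. It satisfies $a'\in\Phi(h)$ and $(a'-a)\cdot(h'-h)\le0$ for all $h'\in\mathbb B$. The choice $h'=0$ and \eqref{eq:inward} show that $|h|<r$. Hence $a'-a\in L$ is orthogonal to $L$, that is, $a'=a$.

\emph{Step 4: optimality.} By Steps 2 and 3 there is $\hat\xi\in L^2_a(\D)$ with $\hat\xi\in S_F(\Gamma_T,m^{\hat\xi},h)$ a.s. Every $\xi\in L^2_a(\D)$ belongs to $L^2(F)$, so
\[
\phi(\hat\xi,m^{\hat\xi})\le\phi(\xi,m^{\hat\xi})+\Gamma_Th\cdot(\xi-\hat\xi)\quad\text{a.s.}
\]
The last term has expectation $h\cdot(a-a)=0$. Thus $\hat\xi$ is an equilibrium. When $F\equiv\D$ we have \eqref{eq:pointwise}. If $\D$ is convex and $\phi$ is differentiable in $x$, the first-order condition for \eqref{eq:pointwise} is the last line of \eqref{eq:fbsde}.
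\end{proof}

\subsection{On the role of the assumptions}

The next examples show that Theorem \ref{th:main} extends neither to nonlinear drifts nor to convex running costs. Example (ii) is linear-quadratic and satisfies the hypotheses of Theorem \ref{th:mono} in case (M1), except for the monotonicity of $\ell$. In example (iii) the running cost contains no interaction at all. We write $\bar x(\mu)$ for the mean of the state marginal of $\mu$, and $\chi=\Pi_{[-1,1]}$.

\begin{prop}\label{pr:counter}
Let $d=1$, $T=2$, $\varepsilon=1/20$ and $|a|<3/10$. In each of the following games, admissible controls exist and \emph{(H2)}, \emph{(H3)}, \emph{(T1)}, \emph{(T2)} hold, but there is no MFG solution.
\begin{itemize}
\item[(i)] $n=1$, $\D=[-1,1]$, $f=\cos^2(\pi x/2)$, $\ell=0$, $\phi=-x$.
\item[(ii)] $n=1$, $\D=[-1,1]$, $f=0$, $\ell=-x\,\bar x(\mu)-\varepsilon tz$, $\phi=\frac12x^2$.
\item[(iii)] $n=2$, $\D=[-4,4]\times\R$, $f=0$, $\ell=\frac12x_1^2+\varepsilon tz_1$, and
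\[
\phi(x,m)=\tfrac12|x|^2-x_1(\bar m_1+\bar m_2)+x_2\big(\bar m_1-2\chi(\bar m_2)\big).
\]
\end{itemize}
\end{prop}

The last two examples rest on the following lemma, which is proved in the appendix.

\begin{lemma}\label{le:burgers}
Let $d=1$, $T=2$ and $\varepsilon=1/20$. Let $\Psi:\R\to\R$ be bounded and $1$-Lipschitz, with $\Psi'=1$ on $(-1,1)$. Suppose that two continuous adapted processes $V,Z$ satisfy
\[
V_t=V_0+\int_0^tZ_s\,ds+\varepsilon\int_0^ts\,dW^0_s,\qquad Z_t=\E[\Psi(V_T)|\F_t].
\]
Then $|\E[\Pi_I(V_T)]|\ge3/10$ for every closed interval $I\supset[-1,1]$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{pr:counter}]
The only assumption that needs a computation is (T2b) in (iii), where
\[
\int\phi_x(y,m)\cdot y\,m(dy)=M_2(m)^2-\bar m_1^2-2\bar m_2\chi(\bar m_2)\ge M_2(m)^2-16-2M_2(m).
\]

(i) The cost of an admissible control is $-a+\E\int_0^Tf(X_t)\,dt$. It exceeds $-a$, since $f\ge0$, $f(a)>0$ and $X$ is continuous. Now take $q=0$, and take $z=k>2$ until the exit time $\tau$ of $X$ from $(-1,1)$ and $z=0$ afterwards. This control is admissible because $f(\pm1)=0$. It\^o's formula for $X^2$ gives $(k^2-2)\E[\tau\wedge T]\le1$, so its cost is at most $-a+1/(k^2-2)$. The infimum is therefore not attained.

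In (ii) and (iii) we have $\Rc=\D$, $a\in\operatorname{int}\Rc$ and $X^\xi_t=\E[\xi|\F_t]$. Suppose that $\xi$ is an equilibrium. By Theorem \ref{th:fbsde}, it solves \eqref{eq:fbsde} for some $h$.

(ii) The process $V=-Y$ satisfies $dV_t=\E[X_t|\F^0_t]\,dt+\varepsilon t\,dW^0_t$, and the last line of \eqref{eq:fbsde} reads $\xi=\chi(V_T)$. So $\xi$ is $\F^0_T$-measurable and $\E[X_t|\F^0_t]=X_t$. Lemma \ref{le:burgers}, with $\Psi=\chi$ and $Z=X$, gives $|a|=|\E\xi|\ge3/10$, a contradiction.

(iii) The variable $\xi'=\E[\xi|\F^0_T]$ lies in $L^2_a(\D)$. Since $\E\int_0^Tt\,z_{1,t}\,dt=\E[\xi_1\int_0^Tt\,dW^0_t]$, the linear terms of $J(\cdot;\xi)$ have $\F^0_T$-measurable coefficients, and they take the same value at $\xi$ and $\xi'$. By Jensen's inequality, the sum of the quadratic terms is strictly smaller at $\xi'$ unless $\xi'=\xi$. Hence $\xi=\xi'$, that is, $m^\xi=\delta_\xi$.

Let $V$ be the first component of $Y$. Then $dV_t=X_{1,t}\,dt+\varepsilon t\,dW^0_t$, and the second component is the constant $h_2$. With $\psi(r)=2\chi(r)-r$, the last line of \eqref{eq:fbsde} becomes
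\[
\xi_1=\psi(\xi_2)-h_2,\qquad(V_T-\xi_2)(x_1-\xi_1)\ge0\quad\text{for all }|x_1|\le4 .
\]
Taking expectations in the first relation gives $|h_2|\le2+|a_1|+|a_2|<3$. We have $|\psi|\le1$ on $[-3,3]$ and $\psi'=-1$ outside $[-1,1]$. So $I=\{r:|\psi(r)-h_2|\le4\}$ is an interval $[r_-,r_+]\supset[-3,3]$, with $\psi(r_\pm)-h_2=\mp4$ and $|\psi-h_2|<4$ in its interior. By the first relation, $\xi_2\in I$. By the second, $V_T=\xi_2$ if $\xi_2\in(r_-,r_+)$, $V_T\ge r_+$ if $\xi_2=r_+$, and $V_T\le r_-$ if $\xi_2=r_-$. Thus $\xi_2=\Pi_I(V_T)$ and $\xi_1=\Psi(V_T)$, where $\Psi=\psi\circ\Pi_I-h_2$. Lemma \ref{le:burgers} gives $|a_2|=|\E\xi_2|\ge3/10$, a contradiction.
\end{proof}

\section{Application to optimal investment with relative performance}

We consider a variant of the investment game of \cite[Section 4]{CDV} in which both noises are present. Each agent trades two assets, one driven by her own noise and one by the common noise, with market prices of risk $\kappa$ and $\kappa^0$. The interest rate is zero. Her wealth is
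\[
dX_t=q_t(\kappa\,dt+dW_t)+z_t(\kappa^0dt+dW^0_t),\qquad X_0=a,\quad X_T\in\D\subset\R .
\]
Here $a_0=0$ and $\Gamma_T=\exp\big(-\kappa W_T-\kappa^0W^0_T-\frac12(\kappa^2+(\kappa^0)^2)T\big)$. Since $\Gamma_T>0$ and $\E\Gamma_T=1$, Proposition \ref{pr:back} gives $\Rc=[c,\infty)$ for $\D=[c,\infty)$, and $\Rc=[\min\D,\max\D]$ for compact $\D$.

Let $\gamma>0$, $\gamma_1,\gamma_2\ge0$, $\theta\in\R$ and $\theta_1,\theta_2\le1$, and let $\bar z(\mu)$ be the mean of the last marginal of $\mu$. The costs are
\[
\phi=-x+\frac\gamma2(x-\theta\bar m)^2-b(x,m),\qquad\ell=\frac{\gamma_1}2\big(x-\theta_1\bar x(\mu)\big)^2+\frac{\gamma_2}2\big(z-\theta_2\bar z(\mu)\big)^2 .
\]
The bonus $b$ is bounded and continuous, with a bounded derivative in $x$. It may, for example, be a smooth function of a smoothed rank of the agent. The running cost penalizes deviations from the average wealth and from the average exposure to the common asset. The criterion of \cite{CDV} is the case $b=0$, $\ell=0$, $\theta\in[0,1)$.

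\begin{prop}\label{pr:appl}
\begin{itemize}
\item[(i)] Let $\ell=0$. If $\D$ is compact, or if $\D=[c,\infty)$ and $\theta<1$, then an equilibrium exists for every $a\in\Rc$.
\item[(ii)] Let $b=0$, $\D=[c,\infty)$ and $\theta<1$. Then there is exactly one equilibrium for every $a\ge c$.
\item[(iii)] Let $b=0$, $\ell=0$, $\D=[c,\infty)$, $a>c\ge0$ and $\kappa^0\ne0$. Then an equilibrium exists if and only if $\theta<1$.
\end{itemize}
\end{prop}

\begin{proof}
Condition (T1) holds for every $\theta$, because $(x-\theta\bar m)^2\ge x^2/2-\theta^2\bar m^2$. Moreover,
\[
\int\phi_x(y,m)\,y\,m(dy)\ge\gamma(1-\theta^+)M_2(m)^2-(1+\|b_x\|_\infty)M_2(m),
\]
so (T2b) holds if $\D$ is convex and $\theta<1$. Theorem \ref{th:main} gives (i). For (ii), note that $\E[\Delta^2]-\theta(\E\Delta)^2\ge(1-\theta^+)\E[\Delta^2]$ for every square integrable $\Delta$, and likewise for $\theta_1,\theta_2$. So (M2) holds with $\lambda_1=0$ and $\lambda_2=\gamma(1-\theta^+)$, and Theorem \ref{th:mono} applies.

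For (iii), let $\theta\ge1$ and suppose that $\xi$ is an equilibrium. Put $\bar m=\E[\xi|\F^0_T]\ge0$. Since $\D$ is unbounded above, Theorem \ref{th:fbsde} gives $h$ with $h\Gamma_T-1+\gamma(\xi-\theta\bar m)\ge0$ a.s. Conditioning on $\F^0_T$, we get
\[
h\,\E[\Gamma_T|\F^0_T]\ge1+\gamma(\theta-1)\bar m\ge1 .
\]
This is impossible, because $\E[\Gamma_T|\F^0_T]$ is a nondegenerate lognormal variable.
\end{proof}

\begin{rem}
Part (iii) shows that (T2) cannot be omitted from Theorem \ref{th:main}. The same model shows that $a\in\ri\Rc$ cannot be omitted from Theorem \ref{th:fbsde}. Take $b=0$, $\ell=0$, $\D=[c,\infty)$, $\kappa^0\ne0$, $\gamma(1-\theta)c<1$ and $a=c$. The only element of $L^2_a(\D)$ is $\xi=c$, so it is an equilibrium. But \eqref{eq:fbsde} would require $h\Gamma_T\ge1-\gamma(1-\theta)c>0$ a.s., which no $h$ satisfies.
\end{rem}

\appendix
\section{Proofs of the technical lemmas}

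\begin{proof}[Proof of Lemma \ref{le:U}]
Fix a Borel version of $\Gamma_T$ and put $\Xi=(W^0,\Gamma_T)$. Let $Q(y,\cdot)$ be a regular conditional law of $\omega$ given $\Xi=y$. The Borel set
\[
N=\{\omega:Q(\Xi(\omega),\{\omega\})>0\}
\]
meets each level set of $\Xi$ in a countable set. It is enough to prove that $\Pb(N)=0$. Indeed, for a.e.\ $y$ the measure $Q(y,\cdot)$ is then carried by $\{\Xi=y\}\setminus N$, so it has no atoms. If $\iota:\Omega\to\R$ is a Borel injection, then $U(\omega)=Q(\Xi(\omega),\{\iota\le\iota(\omega)\})$ is uniform conditionally on $\Xi$.

Let $k=n^2+1$. For $s\in\R^k$ put $p_s(t)=\sum_{i=1}^ks_it^{i-1}$, and let $\tau_s:\Omega\to\Omega$ add $\int_0^\cdot p_s(t)\,dt$ to the first component of $W$. For each $\omega$, the map $s\mapsto\tau_s\omega$ is injective and leaves $W^0$ unchanged. Let $V^s$ solve, path by path, the linear equation
\[
\dot V^s_t=p_s(t)\,\Gamma_t^{-1}B_1(t)^\top\Gamma_t\,V^s_t,\qquad V_0^s=I .
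\]
Its expansion in iterated integrals is a series of homogeneous polynomials in $s$ that converges locally uniformly on $\mathbb C^k$. So $s\mapsto V^s_T(\omega)$ is real analytic for a.e.\ $\omega$. The process $\Gamma V^s$ solves \eqref{eq:Gamma} with $dW^1_t+p_s(t)\,dt$ in place of $dW^1_t$. By the Cameron--Martin theorem, $\Pb\circ\tau_s^{-1}$ is equivalent to $\Pb$, and $\Gamma\circ\tau_s$ solves the same equation. Pathwise uniqueness gives $\Gamma_T\circ\tau_s=\Gamma_TV^s_T$ a.s., for each $s$.

Suppose that $\Pb(N)>0$. Then $\Pb(\tau_s^{-1}N)>0$ for each $s$. By Fubini's theorem there is $\omega$ such that $\Upsilon(s)=\Gamma_T(\omega)V^s_T(\omega)$ is analytic and
\[
\Lambda=\{s\in\R^k:\tau_s\omega\in N,\ \Gamma_T(\tau_s\omega)=\Upsilon(s)\}
\]
has positive Lebesgue measure. Each level set of $\Upsilon$ meets $\Lambda$ in a countable set, by the corresponding property of $\Xi$ and $N$. On the other hand, the zero set of a nonzero analytic function is null, so $\Upsilon$ has constant rank $r\le n^2<k$ on an open set of full measure. By the constant rank theorem, this open set is covered by countably many smooth charts in which $\Upsilon$ depends only on the first $r$ coordinates. In each chart, $\Lambda$ meets every line parallel to the last axis in a countable set. Hence $\Lambda$ is null, a contradiction.
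\end{proof}

\begin{proof}[Proof of Lemma \ref{le:closed}]
Let $\rho$ be the common first marginal and let $\delta>0$. The function $\Delta(g,y)=1\wedge\operatorname{dist}(y,\mathcal S_g)$ is $1$-Lipschitz in $y$. It is $\rho$-measurable in $g$, since projections of Borel sets are universally measurable. Apply Lusin's theorem to $\Delta(\cdot,y)$ for $y$ in a countable dense set. This gives a compact $\Lambda\subset\G$ with $\rho(\Lambda)\ge1-\delta$ such that $\Delta$ is continuous on $\Lambda\times\mathsf Z$. So $\mathcal S\cap(\Lambda\times\mathsf Z)$ is closed, and the portmanteau theorem gives
\[
P(\mathcal S)\ge\limsup_kP_k\big(\mathcal S\cap(\Lambda\times\mathsf Z)\big)=\rho(\Lambda)\ge1-\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:burgers}]
We decouple the system as in the scheme of Ma, Protter and Yong \cite{MPY}, and then use a one-sided gradient bound of Oleinik type. Consider the viscous Burgers equation
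\begin{equation}\label{eq:burgers}
u_t+uu_v+\tfrac12\varepsilon^2t^2u_{vv}=0\quad\text{on }(0,T)\times\R,\qquad u(T,\cdot)=\Psi .
\end{equation}
It is uniformly parabolic on $[\delta,T]\times\R$ for each $\delta>0$. By the classical theory \cite{LSU}, it has a bounded continuous solution on $(0,T]\times\R$ such that $u_v$ is bounded on $[\delta,T)\times\R$, $u$ is smooth with bounded derivatives on $[\delta,T-\delta]\times\R$, and
\begin{equation}\label{eq:duhamel}
u(t)=P_{t,T}\Psi+\int_t^TP_{t,s}(uu_v)(s)\,ds .
\end{equation}
Here $P_{t,s}$ is convolution with the centered Gaussian law of variance $\varepsilon^2(s^3-t^3)/3$, and
\[
\|\partial_vP_{t,s}\varphi\|_\infty\le C_\delta(s-t)^{-1/2}\|\varphi\|_\infty\qquad\text{for }\delta\le t<s .
\]
(For Lipschitz data one solves \eqref{eq:duhamel} near $T$ by contraction in $W^{1,\infty}$. The maximum principle gives $|u|\le\|\Psi\|_\infty$, and Gronwall's lemma then keeps $u_v$ bounded down to time $\delta$.) It follows from \eqref{eq:duhamel} that
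\begin{equation}\label{eq:terminal}
\|u_v(t,\cdot)-P_{t,T}\Psi'\|_\infty\to0\qquad\text{as }t\uparrow T .
\end{equation}

Put $p_t=u_v(t,V_t)$ and $\Delta_t=Z_t-u(t,V_t)$. By It\^o's formula,
\[
du(t,V_t)=p_t\Delta_t\,dt+\varepsilon tp_t\,dW^0_t .
\]
So $\Delta_t\exp(\int_\delta^tp_s\,ds)$ is a bounded local martingale on $[\delta,T)$ that tends to $0$ at $T$. Hence $\Delta=0$ on $(0,T]$. Differentiating \eqref{eq:burgers} in $v$ and using It\^o's formula again, we obtain on $(0,T)$
\[
dZ_t=\varepsilon tp_t\,dW^0_t,\qquad dp_t=-p_t^2\,dt+\varepsilon t\,u_{vv}(t,V_t)\,dW^0_t .
\]
Therefore $\eta(t)=\E p_t$ satisfies $\eta'=-\E[p_t^2]\le-\eta^2$. If $\eta(t)>0$, then $\eta>0$ and $(1/\eta)'\ge1$ on $(0,t]$. Thus $\eta(t)\le1/t$ for all $t\in(0,T)$.

We have $P_{t,T}\Psi'\ge-1$, and $P_{t,T}\Psi'(V_t)\to1$ on $\{|V_T|<1\}$ as $t\uparrow T$. By \eqref{eq:terminal} and Fatou's lemma,
\[
\tfrac12\ge\eta(T-)\ge1-2\,\Pb(|V_T|\ge1)\ge-1 .
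\]
In particular $\Pb(|V_T|\ge1)\ge1/4$.

Since $Z$ is a bounded continuous martingale with deterministic initial value,
\[
\Var Z_T=\varepsilon^2\int_0^Tt^2\,\E[p_t^2]\,dt=\varepsilon^2\int_0^T2s\big(\eta(s)-\eta(T-)\big)\,ds\le\varepsilon^2(2T+T^2)=8\varepsilon^2 .
\]
As $\Var Z_t\le\Var Z_T$, Minkowski's inequality gives
\[
(\Var V_T)^{1/2}\le T\sqrt8\,\varepsilon+\varepsilon\sqrt{T^3/3}\le8\varepsilon=\tfrac25 .
\]
The map $\Pi_I$ is $1$-Lipschitz, and $|\Pi_I(v)|\ge1$ for $|v|\ge1$. We conclude that
\[
\big(\E[\Pi_I(V_T)]\big)^2=\E[\Pi_I(V_T)^2]-\Var\Pi_I(V_T)\ge\tfrac14-\tfrac4{25}=\tfrac9{100}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Ah} S. Ahuja, Wellposedness of mean field games with common noise under a weak monotonicity condition, \emph{SIAM J. Control Optim.} 54 (2016).
\bibitem{Ar} Z. Artstein, A note on Fatou's lemma in several dimensions, \emph{J. Math. Econom.} 6 (1979).
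\bibitem{Au} R. J. Aumann, Existence of competitive equilibria in markets with a continuum of traders, \emph{Econometrica} 34 (1966).
\bibitem{AP} R. J. Aumann and M. Perles, A variational problem arising in economics, \emph{J. Math. Anal. Appl.} 11 (1965).
\bibitem{BT} A. Barrasso and N. Touzi, Controlled diffusion mean field games with common noise, and McKean--Vlasov second order backward SDEs, arXiv:2005.07542.
\bibitem{BW} J. M. Borwein and H. Wolkowicz, Facial reduction for a cone-convex programming problem, \emph{J. Austral. Math. Soc. Ser. A} 30 (1981).
\bibitem{CDV} L. Campi, L. Di Persio and V. Vardanyan, Mean field games with terminal state constraints, arXiv:2606.11493.
\bibitem{CC} P. Cannarsa and R. Capuani, Existence and uniqueness for mean field games with state constraints, in \emph{PDE Models for Multi-Agent Phenomena}, Springer, 2018.
\bibitem{CDL} R. Carmona, F. Delarue and D. Lacker, Mean field games with common noise, \emph{Ann. Probab.} 44 (2016).
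\bibitem{CH} J. C. Cox and C.-F. Huang, Optimal consumption and portfolio policies when asset prices follow a diffusion process, \emph{J. Econom. Theory} 49 (1989).
\bibitem{EPQ1} N. El Karoui, S. Peng and M. C. Quenez, Backward stochastic differential equations in finance, \emph{Math. Finance} 7 (1997).
\bibitem{EPQ2} N. El Karoui, S. Peng and M. C. Quenez, A dynamic maximum principle for the optimization of recursive utilities under constraints, \emph{Ann. Appl. Probab.} 11 (2001).
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006).
\bibitem{Hu} Z. Huang, Mean field games with forward-backward state dynamics: maximum principle and well-posedness, arXiv:2612.25233.
\bibitem{JT} J. Jackson and L. Tangpi, Quantitative convergence for displacement monotone mean field games with controlled volatility, arXiv:2304.04543.
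\bibitem{JM} J. Jacod and J. M\'emin, Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e, \emph{S\'eminaire de Probabilit\'es XV}, Springer, 1981.
\bibitem{JZ} S. Ji and X. Y. Zhou, A maximum principle for stochastic optimal control with terminal state constraints, and its applications, \emph{Commun. Inf. Syst.} 6 (2006).
\bibitem{Ka} O. Kallenberg, \emph{Foundations of Modern Probability}, 2nd ed., Springer, 2002.
\bibitem{KS} D. Kinderlehrer and G. Stampacchia, \emph{An Introduction to Variational Inequalities and Their Applications}, Academic Press, 1980.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007).
\bibitem{MPY} J. Ma, P. Protter and J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, \emph{Probab. Theory Related Fields} 98 (1994).
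\bibitem{MC} A. Mas-Colell, On a theorem of Schmeidler, \emph{J. Math. Econom.} 13 (1984).
\bibitem{Mi} G. J. Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962).
\bibitem{Ro} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{TW} L. Tangpi and S. Wang, Mean field games with common noise via Malliavin calculus, arXiv:2405.02244.
\end{thebibliography}

\end{document}
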